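\documentclass[10pt,letterpaper,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{On Stationary Points for the 3-Parameter Binary Multiple-Access Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider weighted sum-rate maximization for the two-user multiple-access channel with binary inputs and binary output. We assume that one input symbol of user 1 makes the output independent of user 2, that the three resulting transition probabilities are distinct, and that the weights satisfy $0<w_1\le w_2$. B\"uhler and Wunder proved that the objective function then has no interior stationary point or at most one, according to the order of these probabilities. We give a short proof of their theorem in full. One linear combination of the two stationarity equations prescribes the value of a Kullback-Leibler divergence, and the two parts of the theorem follow from its nonnegativity and its monotonicity. Under the same assumptions, we also show that an interior stationary point, if there is one, is the unique global maximizer.
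\end{abstract}

\section{Introduction}
The capacity of a single-user discrete memoryless channel is the maximum of a concave function and can be computed by the Arimoto-Blahut algorithm \cite{arimoto,blahut}. The capacity region of the multiple-access channel (MAC) also has a single-letter description \cite{ahlswede,liao}, but the inputs must be independent, which makes its evaluation a nonconvex problem. Watanabe \cite{watanabe} treated the sum capacity for two users and binary output by reducing it to the case of binary inputs, the $(2,2;2)$-MAC. Calvo et al.\ \cite{calvo} expressed independence as a rank-one constraint and obtained bounds on the whole region by relaxing it. B\"uhler and Wunder \cite{bw} studied the weighted sum-rate for a 3-parameter family of $(2,2;2)$-MACs and weights $w_1\le w_2$. Their main result \cite[Theorem 3]{bw} excludes interior stationary points for one ordering of the parameters and allows at most one for the others. They derive it from an analysis of the first two derivatives of an auxiliary function of one variable.

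{\bf Contributions.}
We prove this theorem, under exactly its original hypotheses, directly from the two stationarity equations. The output entropy enters both equations through the same term. Eliminating that term leaves an equation in one unknown, from which both parts of the theorem can be read off. The proof uses only first derivatives and elementary properties of entropy and divergence, and it needs no separate treatment of transition probabilities equal to $0$ or $1$. As a supplement, we deduce from the same equations that an interior stationary point is globally optimal for these channels and weights.

{\bf Organization.}
Section \ref{sec:problem} fixes the model and the assumptions. Section \ref{sec:stationary} compares our argument with the earlier one and carries out the elimination. Section \ref{sec:main} completes the proof and describes its use for computation, and Section \ref{sec:conclusions} contains closing remarks.

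\section{Problem formulation}\label{sec:problem}
A $(2,2;2)$-MAC has inputs $X_1,X_2$ and output $Y$, all with values in $\{1,2\}$, and transition probabilities $p(\cdot|x_1,x_2)$. Its capacity region is the closed convex hull of the nonnegative rate pairs with $R_1\le I(X_1;Y|X_2)$, $R_2\le I(X_2;Y|X_1)$ and $R_1+R_2\le I(X_1,X_2;Y)$ for some independent inputs \cite{ahlswede,liao}. As in \cite{bw}, the channel is called a {\em 3-parameter $(2,2;2)$-MAC} if $p(1|1,1)=p(1|1,2)$.

{\bf Notation and conventions.}
We consider only such channels, and write
\begin{gather*}
a:=p(1|1,1)=p(1|1,2),\\
c:=p(1|2,1),\qquad d:=p(1|2,2).
\end{gather*}
The standing assumptions on $a,c,d\in[0,1]$ and on the weights are those of \cite[Theorem 3]{bw}:
\begin{equation}\label{eq:assumptions}
a\ne c,\quad a\ne d,\quad c>d,\quad 0<w_1\le w_2.
\end{equation}
Logarithms are natural. We write $H$ for the binary entropy function and
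\[
D(a\|u):=-a\ln u-(1-a)\ln(1-u)-H(a)\ \ge 0
\]
for the binary Kullback-Leibler divergence. Since $H'(u)=\ln\frac{1-u}{u}$, we have
\begin{equation}\label{eq:tangent}
H(u)+(a-u)H'(u)=H(a)+D(a\|u)
\end{equation}
for $u\in(0,1)$. Let $L$ be the affine function that agrees with $H$ at $d$ and at $c$. By strict concavity of $H$,
\begin{equation}\label{eq:chord}
L<H \text{ on } (d,c),\qquad L>H \text{ on } [0,1]\setminus[d,c].
\end{equation}

{\bf Optimization problem.}
Put $p_i:=\mathbf{Pr}[X_i=1]$. For fixed $p_1,p_2$, the weighted sum-rate $w_1R_1+w_2R_2=w_1(R_1+R_2)+(w_2-w_1)R_2$ is largest when the bounds on $R_1+R_2$ and $R_2$ are both tight. Its maximum over the capacity region is therefore the maximum over $[0,1]^2$ of the continuous function
\begin{equation}
\Psi(p_1,p_2):=w_1I(X_1;Y)+w_2I(X_2;Y|X_1).
\end{equation}
An {\em interior stationary point} is a point of $(0,1)^2$ at which $\nabla\Psi=\mathbf{0}$.

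\section{The stationarity equations}\label{sec:stationary}
\subsection{Relation to prior work}
The proof in \cite{bw} solves $\partial\Psi/\partial p_1=0$ in the form $p_1=f(p_2)$ and studies $\hat\phi(p)=\Psi(f(p),p)$, also where $f(p)$ is not a probability. It factors $\hat\phi'$ in terms of $1-f$ and the derivative of a further function $h$. It then proves $f<1$ by two sign estimates and a limit, and computes $h''$ and $\hat\phi''$ to obtain pseudoconcavity for $a\notin(d,c)$. The value of $p_2$ at which $f$ is undefined needs its own check.

Our equation (\ref{eq:key}) below is implicit in that work: it says that the numerator of $h'$ in \cite[eq.~(16)]{bw} vanishes. The simplification is that this equation follows from stationarity by a single elimination and settles the theorem by monotonicity, so that none of the steps just listed is needed. The elimination amounts to varying the inputs while the output distribution stays fixed, a device familiar from single-user channels \cite{gallager}. The identity (\ref{eq:tangent}) and the description of mutual information as the gap between $H$ and a chord are also classical.

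B\"uhler and Wunder returned to capacity computation in \cite{bw10,bw11}. We have not had access to the texts of these two papers, and our comparison is with \cite{bw}, which contains the only earlier proof of the theorem known to us.

\subsection{Reduction to a one-dimensional equation}
We use the coordinates
\[
t:=1-p_1,\qquad u:=d+p_2(c-d).
\]
This invertible affine substitution maps $(0,1)^2$ onto $(0,1)\times(d,c)$ and preserves stationary points. Here $t=\mathbf{Pr}[X_1=2]$ and $u=\mathbf{Pr}[Y=1|X_1=2]$, so that
\[
y:=\mathbf{Pr}[Y=1]=a+t(u-a).
\]
Given $X_1=1$, the output is independent of $X_2$. Moreover, $p_2H(c)+(1-p_2)H(d)=L(u)$. Hence
\begin{align*}
I(X_1;Y)&=H(y)-(1-t)H(a)-tH(u),\\
I(X_2;Y|X_1)&=t\,[H(u)-L(u)],
\end{align*}
and therefore
\begin{equation}\label{eq:psi}
\Psi=w_1[H(y)-H(a)]+t\,g(u),
\end{equation}
where
\[
g(u):=(w_2-w_1)H(u)+w_1H(a)-w_2L(u).
\]
In the interior we have $t>0$ and $u,y\in(0,1)$. Thus $\Psi$ is differentiable there, and $\partial\Psi/\partial t=0$ and $\partial\Psi/\partial u=0$ are equivalent, respectively, to
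\begin{align}
w_1H'(y)(u-a)+g(u)&=0,\label{eq:dt}\\
w_1H'(y)+g'(u)&=0.\label{eq:du}
\end{align}
Adding $a-u$ times (\ref{eq:du}) to (\ref{eq:dt}) removes $H'(y)$. By (\ref{eq:tangent}), and because $L$ is affine, what remains is
\begin{align*}
0&=g(u)+(a-u)g'(u)\\
 &=(w_2-w_1)[H(a)+D(a\|u)]+w_1H(a)-w_2L(a).
\end{align*}
This step is reversible, so we have shown:

\begin{lem}\label{lem:key}
Under (\ref{eq:assumptions}), a point $(t,u)\in(0,1)\times(d,c)$ is stationary if and only if it satisfies (\ref{eq:du}) and
\begin{equation}\label{eq:key}
(w_2-w_1)\,D(a\|u)=w_2\,[L(a)-H(a)].
\end{equation}
\end{lem}

\section{The theorem for the 3-parameter $(2,2;2)$-MAC}\label{sec:main}
Let $a\in(d,c)$. The right side of (\ref{eq:key}) is negative by (\ref{eq:chord}), and the left side is nonnegative. So there is no interior stationary point, and the maximum of $\Psi$ on the compact square is attained only on the boundary.

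Now let $a\notin(d,c)$, which by (\ref{eq:assumptions}) means $a\notin[d,c]$. The right side of (\ref{eq:key}) is then positive, so a solution requires $w_1<w_2$. The derivative
\[
\frac{\partial}{\partial u}D(a\|u)=\frac{u-a}{u(1-u)}
\]
does not vanish on $(d,c)$, so at most one $u\in(d,c)$ satisfies (\ref{eq:key}). Since $H'$ is strictly decreasing, (\ref{eq:du}) then determines $y$, and with it $t=(y-a)/(u-a)$. This completes the proof of the theorem of B\"uhler and Wunder:

\begin{thm}\label{thm:main}
Consider a 3-parameter $(2,2;2)$-MAC with $a\ne c$, $a\ne d$ and $c>d$, and let $0<w_1\le w_2$.
\begin{itemize}
\item If $a\in(d,c)$, then $\Psi$ has no interior stationary point, and every maximizer of $\Psi$ lies on the boundary of $[0,1]^2$.
\item If $a\notin(d,c)$, then $\Psi$ has at most one interior stationary point.
\end{itemize}
\end{thm}

The rest of this section is not needed for Theorem \ref{thm:main}. It shows that the maximizer can still be computed without an appeal to pseudoconcavity.

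\begin{prop}\label{prop:global}
Under the assumptions of Theorem \ref{thm:main}, an interior stationary point is the unique maximizer of $\Psi$ on $[0,1]^2$.
\end{prop}
\begin{IEEEproof}
Let $(t^*,u^*)$ be such a point, let $y^*$ be its output probability, and put $s:=w_1H'(y^*)$. We saw above that $a\notin[d,c]$ and $w_1<w_2$. Hence $y^*\ne a$, and $g$ is strictly concave. By (\ref{eq:dt}) and (\ref{eq:du}), the tangent to $g$ at $u^*$ is $u\mapsto-s(u-a)$. So $g(u)\le-s(u-a)$, with equality only at $u^*$. For all $(t,u)\in[0,1]\times[d,c]$, equation (\ref{eq:psi}) gives
\begin{align*}
\Psi&\le w_1[H(y)-H(a)]-s(y-a)\\
    &\le w_1[H(y^*)-H(a)]-s(y^*-a),
\end{align*}
where the second step holds because $w_1H(y)-sy$ is strictly concave with zero derivative at $y^*$. Both steps are equalities at $(t^*,u^*)$. Conversely, equality in the second forces $y=y^*\ne a$, hence $t>0$. Equality in the first then forces $u=u^*$, and so $t=t^*$.
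\end{IEEEproof}

This yields a variant of the bisection method of \cite{bw}. Equation (\ref{eq:key}) has a root $u^*\in(d,c)$ exactly when $a\notin[d,c]$, $w_1<w_2$, and $w_2[L(a)-H(a)]/(w_2-w_1)$ lies strictly between $D(a\|d)$ and $D(a\|c)$, one of which may be infinite. By monotonicity, bisection locates this root to within $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. From the root, (\ref{eq:du}) gives
\begin{equation}
y^*=\frac{1}{1+e^{-g'(u^*)/w_1}},\qquad t^*=\frac{y^*-a}{u^*-a}.
\end{equation}
If $t^*\in(0,1)$, then $(t^*,u^*)$ is the maximizer by Lemma \ref{lem:key} and Proposition \ref{prop:global}. If $t^*\notin(0,1)$, or if there is no root, the maximum lies on an edge of the square. One input is constant on each edge, so only single-user capacity problems remain.

For $a=0<d$ and $w_1<w_2$, we have $D(0\|u)=-\ln(1-u)$, and the only candidate for a root is
\begin{equation}
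u^*=1-\exp\left(-\frac{w_2L(0)}{w_2-w_1}\right),
\end{equation}
in agreement with \cite[eq.~(25)]{bw}. The condition $t^*\in(0,1)$ is treated there as automatic for $a=0$, but it must still be checked. For example, take $d=1/2$, $c=1$, $w_1=1$ and $w_2=8$. Then $L(u)=(1-u)\ln4$ and $u^*=1-4^{-8/7}\in(3/4,4/5)$, so $H'(u^*)>-\ln4$. By (\ref{eq:du}),
\[
H'(y^*)-H'(u^*)=-8\,[H'(u^*)+\ln4]<0,
\]
and hence $t^*=y^*/u^*>1$. This concerns only the closing special case of \cite{bw} and has no bearing on its main theorem.

\section{Conclusions}\label{sec:conclusions}
For the 3-parameter $(2,2;2)$-MAC with distinct parameters and $0<w_1\le w_2$, every interior stationary point of the weighted sum-rate satisfies the single equation (\ref{eq:key}). Nonnegativity of the divergence gives the first part of the theorem of B\"uhler and Wunder, and monotonicity gives the second. A tangent bound shows in addition that such a point is the global maximizer. The argument relies on $p(1|1,1)=p(1|1,2)$, and we make no claim about the conjecture in \cite{bw} that uniqueness extends to the general $(2,2;2)$-MAC.

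\end{document}
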